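# Time-Varying Topologies Can Accelerate Distributed Convex Optimization With State-Dependent (Social) Interactions

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, the gradient algorithm of Alaviani and Elia is studied for $m$ agents with smooth strongly convex costs on an undirected network whose weights decay like the $p$th power of distance. The weights cannot be altered, but links can be switched off, and it is asked whether doing so can shorten the run. Let $p>1$, let the dispersion $D$ of the problem be large compared with the other parameters, and fix the scale of the weights. For a polarized problem on a line graph, every B-connected sequence of topologies, including the static one, needs $\Omega(mD^p)$ iterations for any step sizes. The optimum over all sequences is $\Theta(m^{2-p}D^p)$ for $p<2$, $\Theta(D^2\log m)$ for $p=2$, and $\Theta(D^p)$ for $p>2$, and a predetermined alternation of two matchings attains it. On every connected graph, a randomized rule based on measured link strengths needs $O(m^{\max\{2-p,0\}}D^p\log^{3/2}m)$ iterations with high probability. For $p\le1$, switching reduces the time to halve the error of the polarized problem by at most a constant factor.**

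***Index Terms*—Distributed optimization, state-dependent networks, time-varying topologies, Cucker–Smale weights, iteration complexity.**

## I. Introduction

In distributed optimization, agents minimize a sum of private costs by combining gradient steps with local averaging [2]. When link weights are bounded away from zero, the effect of a changing topology is well understood. If the links used in each window of $B$ iterations form a connected graph (*B-connectivity*), averaging among $m$ agents reduces disagreement by a constant factor in $O(Bm^2)$ iterations [3]. In such bounds, a missing link is an impairment.

In flocking [4] and opinion dynamics [5], links weaken as agents move apart. Optimization with distance-dependent link probabilities was studied by Lobel, Ozdaglar, and Feijer [6]. Alaviani and Elia [1] proposed a model with two layers: a *time-varying* topology selects the active links, and the *states* determine their weights. The model was extended to random topologies in [7]. These works do not determine how the number of iterations depends on the size and dispersion of the network, and convergence rates are left open in [1] and [7].

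The two layers of [1] suggest a question. *If the agents cannot choose their weights, can they converge faster by leaving some of their links unused?*

Several ways of speeding up agreement are known. The order of links [8] and the choice among linear protocols [9] affect the speed of consensus. Sparse controllers can be faster when communication causes delays [10], and an agent limited to one neighbor can gain by choosing the most distant one [11]. In [8]–[11], the strength of an active link does not decay with distance. For state-dependent models, consensus can be promoted by reshaping the influence function [5] or by adding strategic agents [12]. Here the influence function and the agents are fixed, and using all links at once is allowed and free.

*Contribution:* We show that the answer is yes for weights decaying like $r^{-p}$ with $p>1$, and that the gain can be of order $m$. For smooth strongly convex costs with dispersion $D$, the iteration counts are as follows.

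| Decay | Line, B-connected | Line, best switching | Any connected graph |
|---|---|---|---|
| $1<p<2$ | $\Omega(mD^p)$ | $\Theta(m^{2-p}D^p)$ | $O(m^{2-p}D^p\log^{3/2}m)$ |
| $p=2$ | $\Omega(mD^2)$ | $\Theta(D^2\log m)$ | $O(D^2\log^{3/2}m)$ |
| $p>2$ | $\Omega(mD^p)$ | $\Theta(D^p)$ | $O(D^p\log^{3/2}m)$ |

The table omits a common factor set by the scale of the weights. The lower bounds concern a polarized problem and hold for all step sizes; those in the first column require $D^{p-1}\ge4^pBm^2$. The upper bounds use step sizes that we specify, and they omit an additive term that is linear in $D$ up to logarithms. The last column holds with high probability. To our knowledge, these are the first matching bounds on the iteration complexity of the model of [1]. They show that, for large $D$ and $m$, B-connectivity excludes the fastest topologies.

Sections II and III contain preliminaries and the problem formulation. Section IV gives the main results, Section V applies them to the warehouse problem of [1], and Section VI concludes.

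*Notations:* $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_q$ is the $\ell_q$ norm or the matrix norm it induces. For $x=(x_1,\dots,x_m)$ with $x_i\in\Re^n$, we write $\operatorname{diam}(x)=\max_{i,j}\|x_i-x_j\|$. An $m\times m$ matrix acts on $x$ through the agent index, and $\mathbf e_i$ is the $i$th unit vector. Positive constants $c$ and $C$ depend only on $p$ and may change between lines. We put $\bar p=\min\{p,2\}$.

## II. Preliminaries

A stochastic matrix does not increase $\operatorname{diam}(x)$. By Birkhoff's theorem [13], a doubly stochastic matrix is a convex combination of permutation matrices. The second smallest Laplacian eigenvalue of a connected graph on $m$ vertices is at least $2(1-\cos(\pi/m))\ge4/m^2$ [14].

*Lemma 1 [15]:* If $g$ is $\rho$-strongly convex and $\nabla g$ is $K$-Lipschitz, then $s\mapsto s-\nabla g(s)/K$ is Lipschitz with constant $1-\rho/K$.

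*Lemma 2 [16]:* For $q\ge2$ and real $a,b$,
$$\Big(\tfrac12|a+b|^q+\tfrac12|a-b|^q\Big)^{1/q}\le\big(|a|^2+(q-1)|b|^2\big)^{1/2}.$$

The inequality extends to complex $a,b$, because for given moduli the left side is largest when $a\bar b$ is real.

*Lemma 3 [17, Th. 3.4]:* Let $\xi_l\in\Re^n$ be martingale differences with $\|\xi_l\|\le1$ and $\sum_l\mathbb E[\|\xi_l\|^2\mid\text{past}]\le1$ almost surely. Then
$$\Pr\Big(\Big\|\sum_l\xi_l\Big\|\ge\lambda\Big)\le2e^{\lambda-(1+\lambda)\ln(1+\lambda)},$$
which is at most $2e^{-\lambda}$ for $\lambda\ge7$.

## III. Problem Formulation

The agents are the vertices of a graph $\mathcal G$, and they seek the minimizer $s^*\in\Re^n$ of $\sum_{i=1}^mf_i(s)$. A *schedule* specifies the links of $\mathcal G$ that are active at each time. It is *B-connected* if the links used during $[jB,(j+1)B)$ form a connected spanning graph for every $j\ge0$.

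*Assumption 1:* $\mathcal G$ is undirected and connected, with $m\ge2$ vertices and maximum degree $\Delta$. An active link whose ends are at distance $r$ has the Cucker–Smale weight $Q(1+r^2)^{-p/2}$, where $p>0$ and $0<Q\Delta\le1$. The relaxation parameter $\eta\in(0,1)$ satisfies $2\eta Q\Delta\le1$.

Put
$$\nu=\eta Q,\qquad\omega(r)=\nu(1+r^2)^{-p/2}.$$

*Assumption 2:* Each $f_i$ is $\rho$-strongly convex with a $K$-Lipschitz gradient, and $\kappa=K/\rho$. For a given $D\ge8$ and all $i$,
$$\|x_{i,0}-s^*\|\le D/2,\qquad\|\nabla f_i(s^*)\|\le\rho D/2.$$

Thus $D$ bounds both the initial spread and the heterogeneity of the costs. Let $L_t$ be the Laplacian of the active links with weights $\omega(\|x_{i,t}-x_{j,t}\|)$, and let $f(x)=\sum_if_i(x_i)$. The algorithm of [1], with gradient parameter $1/K$, is
$$x_{t+1}=\alpha_t\big(x_t-\nabla f(x_t)/K\big)+(1-\alpha_t)(I-L_t)x_t,\qquad\alpha_t\in[0,1].\tag{1}$$
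Its error is $\operatorname{err}_t=\max_i\|x_{i,t}-s^*\|$.

By Assumption 1, $I-L_t$ is symmetric and doubly stochastic with diagonal at least $1/2$. Hence $0\preceq L_t\preceq I$. By Lemma 1 and Assumption 2, each map $s\mapsto s-\nabla f_i(s)/K$ preserves the ball of radius $D/2$ around $s^*$. Therefore, for all $t$ and $i$,
$$\operatorname{err}_t\le D/2,\qquad\|\nabla f_i(x_{i,t})\|/K\le D.\tag{2}$$

*Definition 1:* In the *polarized problem*, $\mathcal G$ is the line $1\leftrightarrow2\leftrightarrow\dots\leftrightarrow m$ with $m=2h\ge4$, and $n=1$. The costs are $f_i(s)=\frac12(s-d_i)^2$, where $d_i=0$ for $i\le h$ and $d_i=D$ for $i>h$. The initial state is $x_0=d$.

This problem satisfies Assumption 2 with $K=\rho=1$, $s^*=D/2$, and $\operatorname{err}_0=D/2$.

## IV. Main Results

Assumptions 1 and 2 are in force throughout. Define
$$\ell_p(m)=\begin{cases}m^{2-p},&1<p<2,\\ \ln m,&p=2,\\ 1,&p>2.\end{cases}$$

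*Theorem 1:* Let $p>1$ and consider the polarized problem with $D^{p-1}\ge4^pBm^2$. For every B-connected schedule and all step sizes,
$$\operatorname{err}_t\ge D/4\quad\text{for all }t\le2^{-p-4}mD^p/\nu.$$

*Theorem 2:* Let $p>1$ and let $\mathcal G$ be the line.

(i) In the polarized problem, for every schedule and all step sizes, $\operatorname{err}_t<D/4$ implies $t\ge c\,\ell_p(m)D^p/\nu$.

(ii) There are a schedule and step sizes, depending only on $m,p,\nu,\kappa,D$, with the following property. For every problem satisfying Assumption 2 and every $\varepsilon\in(0,1]$, we have $\operatorname{err}_t\le\varepsilon$ whenever
$$t\ge\frac C\nu\left(\ell_p(m)D^p+\frac{\kappa^2m^2D\ln m\ln D}{\varepsilon}\right).$$

*Theorem 3:* Let $p>1$ and $\gamma\in(0,1/2]$, and let $\mathcal G$ be any graph satisfying Assumption 1. There are a randomized schedule, given by rule (11) below, and deterministic step sizes with the following property. With probability at least $1-\gamma$, for every $\varepsilon\in(0,1]$, we have $\operatorname{err}_t\le\varepsilon$ whenever
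$$t\ge\frac C\nu\left(m^{2-\bar p}D^p\ln^{3/2}m+\frac{\kappa^2m^2D}{\varepsilon}\ln^C\frac{mD}{\nu\gamma}\right).$$

*Proposition 1:* Let $0<p\le1$ and consider the polarized problem. For every schedule and all step sizes, $\operatorname{err}_t<D/4$ implies $t\ge m^2/(32\,\omega(D/m))$. With all links active and $\alpha_t=0$, the error falls below $D/4$ within $1+16m^2/\omega(D/m)$ iterations.

*Proof:* See Appendix C.

*Remark 1:* Fix $p>1$, $m$, $B$, $\nu$, and $\varepsilon$, and let $D$ be large. On the polarized problem, the schedule of Theorem 2 is then faster than every B-connected schedule by a factor of at least $c\,m/\ell_p(m)$. The lower bounds hold along every trajectory, so they also cover adaptive and random choices of links and step sizes.

*Remark 2:* Both fast schedules first gather the agents with $\alpha_t=0$, and then activate all links and use diminishing steps. The schedule of Theorem 2 measures nothing. That of Theorem 3 uses a rooted spanning tree and a common clock. The two ends of each tree link must also know its current weight and share a coin.

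*Remark 3:* We do not use Theorem 1 of [1], which asserts convergence whenever a connected family of graphs occurs infinitely often. That assertion needs a further hypothesis. In the polarized problem, if no link is active during $[t,t')$, then $x_{t'}-d=\prod_{k=t}^{t'-1}(1-\alpha_k)(x_t-d)$. Since $\sum_t\alpha_t=\infty$, single activations of the whole line separated by long enough silences give $\limsup_t\operatorname{err}_t=D/2$.

Two lemmas are needed. The first shows that, once the agents are close, the remaining work is nearly linear in $D$.

*Lemma 4:* Suppose $\operatorname{diam}(x_T)\le R$ with $1\le R\le D$. Put
$$\tau=\left\lceil\frac{m^2\ln(4m)}{\omega(2R)}\right\rceil,\qquad a=2+\log_2D,\qquad k_0=\frac{8a\kappa\tau D}R.$$
From time $T$ on, activate all links and use $\alpha_{T+k}=a\kappa/(k+k_0)$. Then $\operatorname{err}_{T+k}\le\varepsilon$ for every $\varepsilon\in(0,1]$ and $k\ge56a\kappa^2\tau D/\varepsilon$.

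*Proof:* See Appendix A.

The second lemma shows that every tree has a weighting under which averaging shortens all links at a controlled rate. Fix a rooted spanning tree of $\mathcal G$. For a tree link $e$, let $m_e$ be the number of agents below $e$. Let $\Lambda$ be the Laplacian of the tree with weights $m_e^2$, and put
$$\bar\theta=\frac1{4m^2},\qquad A=3\sqrt{1+\ln m}.$$
The diagonal entries of $\Lambda$ are at most $2m^2$. Hence $I-2\bar\theta\Lambda$ is doubly stochastic and $0\preceq\bar\theta\Lambda\preceq I$.

*Lemma 5:* Let $\theta_0,\dots,\theta_{t-1}\in[0,\bar\theta]$ have sum $\sigma>0$, and let $z=\prod_k(I-\theta_k\Lambda)\,x$. Then every tree link $e=\{i,j\}$ satisfies
$$m_e\|z_i-z_j\|\le\sqrt{A/\sigma}\,\operatorname{diam}(x).\tag{3}$$
Moreover, $\operatorname{diam}(z)\le2(1+\ln m)\sqrt{A/\sigma}\,\operatorname{diam}(x)$.

*Proof:* See Appendix B.

*Remark 4:* Olesker-Taylor and Zanetti [18] weight a spanning tree by subtree sizes to obtain fast mixing. We use the squared sizes because we need a bound on each individual link. The proof of Lemma 5 combines a discrete form of the $\ell_q$ analyticity of symmetric Markov semigroups [19] with a tree version of Landau's inequality [20].

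The lower bounds share the following description of the polarized problem. Let $\delta_{k,t}=x_{k+1,t}-x_{k,t}$. Let $J_{k,t}=\omega(|\delta_{k,t}|)\delta_{k,t}$ if link $\{k,k+1\}$ is active, and $J_{k,t}=0$ otherwise, with $J_{0,t}=J_{m,t}=0$. Then (1) reads
$$x_{t+1}=\alpha_td+(1-\alpha_t)y_t,\qquad y_{i,t}=x_{i,t}+J_{i,t}-J_{i-1,t},\tag{4}$$
so that
$$\delta_{k,t+1}=(1-\alpha_t)(\delta_{k,t}-2J_{k,t}+J_{k-1,t}+J_{k+1,t})+\alpha_tD\,\mathbf 1_{\{k=h\}}.\tag{5}$$
Since $2\omega\le1$, induction shows that $x_t$ and $y_t$ are nondecreasing in $i$, have entries in $[0,D]$, and have sum $mD/2$.

Let $t^*$ be the first time at which $\delta_{h,t}<D/2$, possibly infinite. For $t<t^*$,
$$\operatorname{err}_t\ge D/4,\qquad J_{h,t}\le D\,\omega(D/2)\le u:=2^p\nu D^{1-p}.\tag{6}$$

### Proof of Theorem 1

The proof has two steps.

*Step 1: Each half of the line has width at most 1 for $t\le t^*$.*

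By symmetry it suffices to treat the left half. Put
$$w_t=\sum_{k<h}\delta_{k,t},\qquad Y_t=\sum_{k<h}k(h-k)\delta_{k,t}.$$
Then $(h-1)w_t\le Y_t\le h^2w_t/4$, and (5) gives
$$Y_{t+1}=(1-\alpha_t)\Big(Y_t-2\sum_{k<h}J_{k,t}+(h-1)J_{h,t}\Big).\tag{7}$$
The hypothesis on $D$ gives $Bu\le\omega(1)/m^2\le1/2$.

Suppose that $t_0\le t^*$ is a multiple of $B$ and $Y_{t_0}\le(h-1)/2$, as holds for $t_0=0$. By (6) and (7), $Y_t\le h-1$, and hence $w_t\le1$, for $t_0\le t\le\min\{t_0+B,t^*\}$.

Assume now that $t_0+B\le t^*$. Every link of the line is active at some time in $[t_0,t_0+B)$. If $t_k$ is the first such time for link $k<h$, then (5) gives
$$J_{k,t_k}\ge\omega(1)\,\delta_{k,t_0}\prod_{t=t_0}^{t_k-1}(1-\alpha_t).$$
Iterating (7), we obtain
$$\begin{aligned}Y_{t_0+B}&\le\big(Y_{t_0}-2\omega(1)w_{t_0}\big)\prod_{t=t_0}^{t_0+B-1}(1-\alpha_t)+(h-1)Bu\\&\le\Big(1-\frac{8\omega(1)}{h^2}\Big)\frac{h-1}2+\frac{(h-1)\omega(1)}{4h^2}\le\frac{h-1}2.\end{aligned}$$
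Induction over the windows completes Step 1.

*Step 2: The two halves approach each other slowly.*

By (4) and (6), $\sum_{i\le h}x_{i,t}\le tu$ for $t\le t^*$. Step 1 then gives $x_{h,t}\le1+tu/h$. The same bound holds for $D-x_{h+1,t}$. If $t^*$ is finite, it follows that $D/2>D-2-2t^*u/h$. Since $D\ge8$,
$$t^*>\frac{hD}{8u}=2^{-p-4}\frac{mD^p}\nu.$$
The theorem follows from (6). ∎

### Proof of Theorem 2

Steps 1 and 2 prove (i), and Steps 3 and 4 prove (ii).

*Step 1: The lower bound for $p>2$.*

By (5) and (6), $\delta_{h,t+1}\ge\delta_{h,t}-2u$ for $t<t^*$. Hence $t^*\ge D/(4u)=2^{-p-2}D^p/\nu$.

*Step 2: The lower bound for $1<p\le2$.*

Let $Z=[D/4,3D/4]$. Define $\psi$ on $[0,D]$ by $\psi(0)=0$ and the following continuous derivative: $\psi'=1/D$ to the left of $Z$, $\psi'=-1/D$ to its right, and $\psi'$ is affine on $Z$. Then $\psi$ is concave and nonnegative, $\psi(D)=0$, $\psi\ge1/4$ on $Z$, and $\psi'$ is $4/D^2$-Lipschitz. Put
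$$b_t=1+4\sum_i\psi(x_{i,t}).$$
Thus $b_0=1$, and at most $b_t-1$ agents lie in $Z$ at time $t$.

We first show that the gradient step does not increase the sum. Omit the time index. By the ordering of $y$, we have $(\psi'(y_i)-\psi'(y_h))(d_i-y_i)\le0$ for each $i$. Also $\sum_i(d_i-y_i)=0$. Concavity and (4) therefore give
$$\sum_i\psi(x_{i,t+1})\le\sum_i\psi(y_i)+\alpha_t\sum_i\psi'(y_i)(d_i-y_i)\le\sum_i\psi(y_i).$$
A second use of concavity gives
$$\sum_i\psi(y_i)\le\sum_i\psi(x_i)+\sum_kJ_k\big(\psi'(x_k)-\psi'(x_{k+1})\big).$$

A term of the last sum vanishes unless $(x_k,x_{k+1})$ meets $Z$. All such links but at most one have their left end in $Z$, so there are at most $b_t$ of them. Each contributes at most $4\nu\delta_k^{2-p}/D^2$. Since $\sum_k\delta_k\le D$ and $0\le2-p<1$, concavity of the power gives
$$b_{t+1}\le b_t+16\nu D^{-p}b_t^{p-1}.$$
Consequently $\int_1^{b_t}s^{1-p}ds$ increases by at most $16\nu D^{-p}$ per iteration. If $\operatorname{err}_t<D/4$, all agents lie in $Z$, so $b_t\ge m+1$. Hence
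$$t\ge\frac{D^p}{16\nu}\int_1^{m+1}s^{1-p}ds\ge c\,\ell_p(m)\frac{D^p}\nu.$$

*Step 3: Exact pairwise averaging shortens every link.*

Let $\operatorname{diam}(z^0)\le H$. Obtain $z^{j+1}$ from $z^j$ by moving both ends of each link $\{k,k+1\}$ with $k+j$ odd to their midpoint. We claim that
$$\|z^j_{k+1}-z^j_k\|\le H/\sqrt j,\qquad j\ge1.\tag{8}$$

Extend the states to all integer indices by reflection about $1/2$ and $m+1/2$. The reflections preserve the parity of links, so the same operation on the infinite line reproduces $z^j$. After the first operation, the state is constant on pairs. Each later operation gives a pair the mean of two adjacent previous pair values. Thus the pair values of $z^j$ are the convolution of those of $z^1$ with $\pi_l=2^{1-j}\binom{j-1}l$.

The sequence $\pi$ is unimodal, so the positive and negative parts of $(\pi_l-\pi_{l-1})_l$ each have total mass $\max_l\pi_l\le1/\sqrt j$. Adjacent pair values therefore differ by at most $H/\sqrt j$. This proves (8).

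*Step 4: Holding each matching long enough imitates exact averaging.*

Set $\alpha_t=0$. If an active link shares no agent with another active link, its midpoint stays fixed and its length evolves by $r\mapsto(1-2\omega(r))r$. A length at most $r'$ thus becomes at most $r'/2$ within $\lceil1/\omega(r')\rceil$ iterations. Put $\xi=1/(64m^2)$. Summing over successive halvings, a length at most $r\ge1$ becomes at most $\xi$ within
$$\tau(r)=\big\lceil C(r^p+\ln m)/\nu\big\rceil$$
iterations.

Suppose that the current diameter is at most $H\ge1$. A *stage* consists of phases $j=0,\dots,16m^2-1$. In phase $j$, exactly the links $\{k,k+1\}$ with $k+j$ odd are active, for $\tau(r_j)$ iterations, where
$$r_j=1+H/\sqrt{\max\{j,1\}}.$$

Let $z^0$ be the state at the start of the stage. We claim that each agent is within $j\xi/2$ of its position in $z^j$ when phase $j$ begins. If this holds for $j$, then all links have length at most $r_j$ by (8). The phase therefore leaves the agents of each active link within $\xi/2$ of their midpoint. Exact averaging does not increase the largest error, so the claim holds for $j+1$.

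By (8), the diameter at the end of the stage is at most
$$(m-1)\frac H{4m}+16m^2\xi\le\frac H2.$$
The length of the stage is at most
$$\frac C\nu\Big(H^p\sum_{j=1}^{16m^2}j^{-p/2}+m^2\ln m\Big)\le\frac C\nu\big(\ell_p(m)H^p+m^2\ln m\big).$$

Run stages with $H=D,D/2,\dots$ as long as $H>1$. The diameter is then at most 1, after at most $C(\ell_p(m)D^p+m^2\ln m\ln D)/\nu$ iterations. Lemma 4 with $R=1$ completes the proof. ∎

### Proof of Theorem 3

The idea is to activate each tree link with probability inversely proportional to its current weight. The mean dynamics is then linear, and Lemma 5 keeps the links short enough for the probabilities to stay below 1. The proof has four steps.

*Step 1: Definition of the schedule.*

Let $\lambda=C_1\ln(mD/(\nu\gamma))\ge7$, where $C_1$ depends only on $p$ and is fixed in Step 4. Run stages with $H=D,D/2,\dots$ as long as $H\ge(8\lambda)^{2/\bar p}$, using $\alpha_t=0$ and only tree links. Within a stage, count time $k$ from zero and put
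$$\mu=\lambda H^{1-\bar p/2},\qquad F(\sigma)=\min\{m^2,A/\sigma\}^{\bar p/2},\qquad F(0)=m^{\bar p}.$$
Note that $1\le\mu\le H/8$.

Define the deterministic sequences $\sigma_0=0$, $\sigma_{k+1}=\sigma_k+\theta_k$, where
$$\theta_k=\frac{2^{-p}\nu}{\max\{m^{2-\bar p}H^pF(\sigma_k),\ m^2(3\mu)^p\}}\le\bar\theta.\tag{9}$$
The stage ends at the first $k$ for which
$$\sigma_k\ge\sigma^*:=64A(1+\ln m)^2.\tag{10}$$
At time $k$, a tree link $e$ of length $r_{e,k}$ is activated, independently of the others given the past, with probability
$$\pi_{e,k}=\min\left\{1,\frac{\theta_km_e^2}{\omega(r_{e,k})}\right\}.\tag{11}$$

*Step 2: The random fluctuations are small.*

Condition on the past at the start of a stage, and assume that $\operatorname{diam}(x_0)\le H$. Then $r_{e,k}\le H$ throughout the stage. For $e=\{i,j\}$ with activation indicator $\chi_{e,k}$, define
$$\xi_{e,k}=(\chi_{e,k}-\pi_{e,k})\,\omega(r_{e,k})(x_{j,k}-x_{i,k}).$$
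Ordered by time and then by link, these are martingale differences. Since $r\omega(r)\le1$ and $r^2\omega(r)\le r^{2-\bar p}$,
$$\|\xi_{e,k}\|\le1,\qquad\mathbb E\big[\|\xi_{e,k}\|^2\mid\text{past}\big]\le\theta_km_e^2H^{2-\bar p}.\tag{12}$$

Let $v_0=0$ and
$$v_{k+1}=(I-\theta_k\Lambda)v_k+\sum_{e=\{i,j\}}(\mathbf e_i-\mathbf e_j)\xi_{e,k}.$$
Fix an agent $l$ and a time $t$ in the stage. Define deterministic stochastic vectors by $\phi_t=\mathbf e_l$ and $\phi_k=(I-\theta_k\Lambda)\phi_{k+1}$. Then
$$v_{l,t}=\sum_{k<t}\sum_{e=\{i,j\}}\big(\phi_{k+1}(i)-\phi_{k+1}(j)\big)\xi_{e,k}.$$
Each term has norm at most 1. By (12) and $0\preceq\theta_k\Lambda\preceq I$, the conditional variances sum to at most
$$H^{2-\bar p}\sum_{k<t}\theta_k\phi_{k+1}^T\Lambda\phi_{k+1}\le H^{2-\bar p}\sum_{k<t}\big(\|\phi_{k+1}\|^2-\|\phi_k\|^2\big)\le H^{2-\bar p}.$$
Applying Lemma 3 after division by $H^{1-\bar p/2}\ge1$ gives
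$$\Pr(\|v_{l,t}\|\ge\mu)\le2e^{-\lambda}.\tag{13}$$

*Step 3: If $\|v_{l,t}\|<\mu$ for all $l$ and $t$, the stage ends with diameter at most $H/2$.*

Let $z_k=\prod_{j<k}(I-\theta_j\Lambda)\,x_0$. We show by induction that $x_k=z_k+v_k$, which is clear for $k=0$. If it holds at time $k$, then Lemma 5 and $r_{e,k}\le H$ give
$$r_{e,k}\le r'+2\mu,\qquad r':=H\min\Big\{1,\frac{\sqrt{A/\sigma_k}}{m_e}\Big\},$$
with $r'=H$ when $k=0$. Hence $(1+r_{e,k}^2)^{1/2}\le2\max\{r',3\mu\}$. Moreover,
$$m_e^2(r')^p\le H^pm_e^{2-\bar p}\min\big\{m_e,\sqrt{A/\sigma_k}\big\}^{\bar p}\le m^{2-\bar p}H^pF(\sigma_k).$$
By (9), these two bounds imply $\theta_km_e^2\le\omega(r_{e,k})$. Thus (11) gives $\pi_{e,k}\,\omega(r_{e,k})=\theta_km_e^2$ for every tree link, and (1) yields $x_{k+1}=z_{k+1}+v_{k+1}$.

At the end of the stage, Lemma 5 and (10) give $\operatorname{diam}(z_k)\le H/4$. Hence $\operatorname{diam}(x_k)\le H/4+2\mu\le H/2$.

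*Step 4: The total time and the failure probability.*

Put $\beta_j=2^jA/m^2$, and let $N$ be the least integer with $\beta_N\ge\sigma^*$. Then $\beta_N\le2\sigma^*$ and $2^N\le Cm^2\ln^2m$. The right side of (9) is a nondecreasing function $\theta(\sigma_k)$. So $\sigma_k$ spends at most $1+(\sigma'-\sigma)/\theta(\sigma)$ iterations in any interval $[\sigma,\sigma')$.

Apply this to $[0,\beta_0)$ and to $[\beta_j,\beta_{j+1})$ for $j<N$. We have
$$m^{2-\bar p}\beta_0F(0)=A,\qquad m^{2-\bar p}\beta_jF(\beta_j)=A\,2^{j(1-\bar p/2)}.$$
Also, $\sum_{j<N}2^{j(1-\bar p/2)}\le Cm^{2-\bar p}\ln m$. Finally, $\mu^p\le\lambda^pH^{1/2}$, because $p(1-\bar p/2)\le1/2$. A stage therefore takes at most
$$\frac C\nu\big(m^{2-\bar p}H^p\ln^{3/2}m+m^2\lambda^pH^{1/2}\ln^{5/2}m\big)$$
iterations. Summing the geometric series, the total time $T$ of all stages obeys the same bound with $H=D$. The constant does not depend on $C_1$.

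If any stage is run, then $\lambda\le D$, so $T\le Cm^3D^{p+1}/\nu$. Choose $C_1$ so large that $2mTe^{-\lambda}\le\gamma$. By (13) and Step 3, with probability at least $1-\gamma$,
$$\operatorname{diam}(x_T)\le R:=\min\{D,(8\lambda)^{2/\bar p}\}.$$
Lemma 4 with this $R$ completes the proof. ∎

## V. Example

*Example 1 (Warehouse With Two Loading Docks):* The warehouse problem of [1] has costs $\frac12\|s-d_i\|^2$, a line graph, $p=2$, $Q=0.25$, and $\eta=0.7$. Assumption 1 holds with $\nu=0.175$. Its links are activated one at a time in a periodic order, which is B-connected with $B=m-1$.

Let the first $m/2$ robots start with their loads at one dock, and the others at a second dock at distance $D\ge16m^3$. This is the polarized problem. By Theorem 1, the periodic order needs more than $0.08\,mD^2$ iterations to bring the error below $D/4$, for any step sizes. So does the static line. In both cases the short links hold each group together, and one weak link must pull $m/2$ robots on each side. For the static line, this is the persistence of sharp edges familiar from Perona–Malik diffusion [21], which uses the same weight.

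The schedule of Theorem 2 lets robots leave their groups and form a chain across the gap. After $j$ phases, the links have length $O(D/\sqrt j)$, so the next phase takes $O(D^2/j)$ iterations, up to a logarithmic additive term. Summing over $16m^2$ phases gives the order $D^2\ln m$, which no schedule can improve. The constants have not been optimized, and no gain is claimed for a particular small $m$.

## VI. Conclusion

In this paper, the time-varying layer of a state-dependent network has been treated as a design variable. For Cucker–Smale weights with $p>1$ and large dispersion, the optimal order of the number of iterations on the line has been determined. On the polarized problem, it improves on all B-connected schedules by a factor of order $m^{p-1}$, $m/\ln m$, or $m$. A randomized rule achieves the same order on every connected graph, up to logarithms in $m$. Two questions remain. One is the exact logarithmic factor for general graphs, which for $p=2$ lies between $\ln m$ and $\ln^{3/2}m$ in the worst case. The other is whether a predetermined schedule can match the randomized rule on every graph.

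## Appendix A

*Proof of Lemma 4:* Write (1) as
$$x_{t+1}=M_tx_t-\alpha_t\nabla f(x_t)/K,\qquad M_t=I-(1-\alpha_t)L_t.$$
Put $R_k=Rk_0/(k+k_0)$. The definitions give $\alpha_{T+k}\le1/8$, $k_0\ge16\tau$, and $2\tau D\alpha_{T+k}=R_k/4$. By (2), the gradient terms in the $\tau$ iterations starting at $T+k$ add at most $R_k/4$ to the diameter.

Suppose that $k$ is a multiple of $\tau$ and $\operatorname{diam}(x_{T+k})\le R_k$. During the next $\tau$ iterations, the diameter is at most $5R_k/4\le2R$. Every link therefore has weight at least $\omega(2R)/2$ in $M_t$. As $M_t\succeq0$, it contracts the Euclidean distance to consensus by a factor of at most $1-2\omega(2R)/m^2$. The product of the $\tau$ matrices contracts this distance by $(4m)^{-2}$, and hence contracts the diameter by $\sqrt m\,(4m)^{-2}\le1/4$. Thus
$$\operatorname{diam}(x_{T+k+\tau})\le R_k/2\le R_{k+\tau}.$$
By induction, and using $k_0\ge16\tau$ at intermediate times, $\operatorname{diam}(x_{T+k})\le2R_k$ for all $k\ge0$.

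Let $E_k$ be the distance from the average state at time $T+k$ to $s^*$, and put $U=k+k_0$. The matrices $M_t$ preserve the average. Lemma 1, applied to $\frac1m\sum_if_i$, gives
$$E_{k+1}\le\Big(1-\frac{\alpha_{T+k}}\kappa\Big)E_k+2\alpha_{T+k}R_k=\Big(1-\frac aU\Big)E_k+\frac{2a\kappa Rk_0}{U^2}.$$
We have $1-a/U\le(U/(U+1))^a$ and $(U-a/2)/U^2\le1/(U+1)$. Induction from $E_0\le D/2$ then yields
$$E_k\le\frac D2\Big(\frac{k_0}U\Big)^a+\frac{4\kappa Rk_0}U.$$
For $k\ge k_0$, the first term is at most $k_0/U$ by the choice of $a$. Hence
$$\operatorname{err}_{T+k}\le E_k+2R_k\le\frac{7\kappa Rk_0}U=\frac{56a\kappa^2\tau D}U.$$
Since $56a\kappa^2\tau D/\varepsilon\ge k_0$, the lemma follows. ∎

## Appendix B

*Proof of Lemma 5:* Put $\Phi=\prod_k(I-\theta_k\Lambda)$.

*Step 1: $\|\Lambda\Phi\|_\infty\le A/\sigma$.*

Let $S=I-2\bar\theta\Lambda$ and $P=I-\bar\theta\Lambda$. By Birkhoff's theorem, $S$ is a convex combination of permutation matrices $\Pi$ supported on the diagonal and the tree links. A tree has no cycle, so each $\Pi$ is a product of disjoint transpositions.

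Let $q=2+\ln m$, and let $\zeta$ be complex with $|\zeta|\le(q-1)^{-1/2}$. The matrix $\frac12(I+\Pi)+\frac\zeta2(I-\Pi)$ leaves the fixed coordinates of $\Pi$ unchanged. It maps a transposed pair $(a+b,a-b)$ to $(a+\zeta b,a-\zeta b)$. By Lemma 2,
$$\begin{aligned}\Big(\tfrac12|a+\zeta b|^q+\tfrac12|a-\zeta b|^q\Big)^{1/q}&\le(|a|^2+|b|^2)^{1/2}\\&\le\Big(\tfrac12|a+b|^q+\tfrac12|a-b|^q\Big)^{1/q}.\end{aligned}$$
So this matrix has complex $\ell_q$ norm at most 1. Averaging over $\Pi$ gives $\|P+\zeta\bar\theta\Lambda\|_q\le1$.

Cauchy's estimate for the derivative of $(P+\zeta\bar\theta\Lambda)^{N+1}$ at $\zeta=0$ gives $(N+1)\bar\theta\|\Lambda P^N\|_q\le\sqrt{q-1}$. Since $m^{1/q}\le3$,
$$\|\Lambda P^N\|_\infty\le\frac A{(N+1)\bar\theta}.$$

Now $I-\theta_k\Lambda=(1-u_k)I+u_kP$ with $u_k=\theta_k/\bar\theta$. Hence $\Phi=\mathbb E[P^N]$, where $N$ is a sum of independent Bernoulli variables with means $u_k$. Finally,
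$$\mathbb E\frac1{N+1}=\int_0^1\prod_k(1-u_ky)\,dy\le\int_0^\infty e^{-y\sigma/\bar\theta}dy=\frac{\bar\theta}\sigma.$$
This proves Step 1.

*Step 2: The bound on each link.*

By projecting onto unit vectors, we may assume $n=1$. By subtracting a constant, we may assume $\|x\|_\infty\le\operatorname{diam}(x)/2$. Step 1 gives
$$M:=\|\Lambda z\|_\infty\le\frac{A\operatorname{diam}(x)}{2\sigma}.$$
For a link $e$ joining a child $i$ to its parent $j$, put $g_e=m_e(z_i-z_j)$. With $e'$ ranging over the links from $i$ to its children,
$$m_eg_e-\sum_{e'}m_{e'}g_{e'}=(\Lambda z)_i\le M,\qquad\sum_{e'}m_{e'}<m_e.\tag{14}$$

We claim that if $g_e\ge0$, then some agent $l$ below $e$ satisfies $2M(z_l-z_j)\ge g_e^2$. We use induction on $m_e$. If $g_e\le M/m_e$, take $l=i$. Otherwise, (14) shows that there is a link $e'$ with $g_{e'}\ge g_e-M/m_e>0$. The induction hypothesis gives an agent $l$ with
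$$2M(z_l-z_i)\ge(g_e-M/m_e)^2\ge g_e^2-2Mg_e/m_e.$$
Adding $2M(z_i-z_j)=2Mg_e/m_e$ proves the claim.

Applying the claim to $z$ and to $-z$ gives
$$g_e^2\le2M\operatorname{diam}(z)\le A\operatorname{diam}(x)^2/\sigma,$$
which is (3). Along a path to the root, the numbers $m_e$ are distinct positive integers less than $m$. Their reciprocals sum to at most $1+\ln m$, which gives the bound on $\operatorname{diam}(z)$. ∎

## Appendix C

*Proof of Proposition 1:* Put
$$X_t=\sum_i\big(h+\tfrac12-i\big)(x_{i,t}-d_i).$$
Every term is nonnegative, and $X_0=0$. By (4), $X_{t+1}=(1-\alpha_t)(X_t+\sum_kJ_{k,t})$. Since $J_{k,t}\le\nu\min\{\delta_{k,t},\delta_{k,t}^{1-p}\}$ and $\sum_k\delta_{k,t}\le D$,
$$\sum_kJ_{k,t}\le\nu D\min\{1,(m/D)^p\}\le2D\,\omega(D/m).$$
If $\operatorname{err}_t<D/4$, then $|x_{i,t}-d_i|>D/4$ for every $i$, so $X_t>Dm^2/16$. This gives the lower bound.

Now activate all links and take $\alpha_t=0$. The quantity $V_t=\sum_i(x_{i,t}-s^*)^2$ starts at $mD^2/4$. Because $0\preceq L_t\preceq I$,
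$$V_{t+1}\le V_t-\sum_k\omega(\delta_{k,t})\delta_{k,t}^2.$$
The average state is $s^*$, so $\operatorname{err}_t\ge D/4$ implies $\sum_k\delta_{k,t}\ge D/4$. The gaps of length at least $D/(8m)$ then have total length at least $D/8$. For $p\le1$, the function $r\omega(r)$ is increasing. Hence $V_t$ decreases by at least $D^2\omega(D/m)/(64m)$ in each such iteration. There can be at most $16m^2/\omega(D/m)$ of them. ∎
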